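# A $(\log n)^2$ BARRIER FOR THE CHERNOFF LIMIT OF THE MAXIMUM LIKELIHOOD ESTIMATOR OF AN INCREASING FAILURE RATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $\hat r_n$ be the maximum likelihood estimator (MLE) of a monotone failure rate $r$, based on $n$ independent observations from $F$. Prakasa Rao [16] proved that $1/\hat r_n(\xi)$ has Chernoff's limit law at a fixed interior age $\xi$ where $r'(\xi)\neq0$. We determine how far into the right tail this theorem can be carried. Depth is measured by $k=n(1-F(\xi))$, the expected number of survivors at age $\xi$. One might expect $k\to\infty$ to suffice. It suffices for no distribution with increasing failure rate (IFR) and support $[0,\infty)$, which is the class treated in [16]. Our results are as follows.

(a) Let $F$ be any such distribution, smooth or not, and let $C>0$. For infinitely many $n$, the law of $1/\hat r_n(\xi)$ is at Kolmogorov distance at least $\delta(C)>0$ from every affine image of Chernoff's law, at every $\xi$ with $k\le C(\log n)^2$ (Theorem 6.1).

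(b) The order $(\log n)^2$ is sharp. For the IFR Weibull laws other than the exponential, and for the Gompertz and half-normal laws, the Chernoff approximation holds in the tail if and only if $k/(\log n)^2\to\infty$. We also find the limit laws at and below the threshold when $k\to\infty$ (Theorem 5.1).

(c) For nondecreasing sequences $k_n\to\infty$ with $1\le k_n\le n^{1/2}$, an integral test decides whether some IFR law on $[0,\infty)$ admits the Chernoff approximation down to $k_n$ survivors (Theorem 6.2).

(d) Over the IFR laws for which $r/R^L$ is nonincreasing, where $R$ is the cumulative hazard, the MLE attains the minimax rate when $k$ is at least of order $(\log n)^2$ and $k=o(n)$. It loses an unbounded factor when $1\le k=o((\log n)^2)$. In that range we obtain the minimax error with its exact constant (Theorem 7.1).

The estimator is due to Grenander [5] and Marshall and Proschan [15]. Huang and Wellner [11] and Westling and Carone [17] extended the cube-root theory at a fixed point. The closest work concerns other models. Kulikov and Lopuhaä [13] found three regimes for the Grenander estimator near the ends of the support, and Balabdaoui et al. [2] studied it at zero. Kieffer and Rohde [12] found three regimes for a flattening binary regression function. Cator [3] obtained local rates, and Mallick, Sarkar and Kuchibhotla [14] obtained limit laws for triangular arrays in isotonic regression.

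Theorem 5.1 is a failure rate counterpart of these results, and the proof of Lemma 4.3 follows the usual pattern. The quantity that separates the regimes is the bias parameter of extreme value theory; see de Haan and Ferreira [4]. We know of no earlier statement of the type (a) or (c), in which the threshold is forced on every member of the class.

Sections 2 and 3 contain definitions, a property of the tail of $r$, and the form of the MLE. Section 4 passes to a local stochastic process. Limit laws are derived in Section 5, the barrier in Section 6 and the minimax bounds in Section 7. Decreasing failure rates (DFR) are treated in Section 8.

**2. Some definitions and a property of the tail.** Throughout, $F$ is absolutely continuous and $F(0)=0$. Its failure rate $r$ is monotone and positive on $(0,x_F)$, where $x_F\le\infty$ is the right end of the support. Put $\varsigma=1$ in the IFR case and $\varsigma=-1$ in the DFR case. Let $S=1-F$, $R=-\log S$ and $\ell(u)=\log r(R^{-1}(u))$. Then

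$$R^{-1}(u)=\int_0^u e^{-\ell(v)}\,dv. \tag{2.1}$$

For given $n$ and $\xi$ we write

$$s=R(\xi),\qquad k=ne^{-s},\qquad g(s)=|\ell'(s)|=\frac{|r'(\xi)|}{r^2(\xi)},\qquad \lambda_n=k^{1/2}g(s),$$

the last two when the derivative exists.

Let $W$ be a two-sided Wiener process, and let $Z$ be the point at which $W(t)+t^2$ is least. The law of $Z$ is Chernoff's law. It is symmetric and continuous, and by Groeneboom [8, Corollary 3.4],

$$\log P[Z>z]\sim-\tfrac23z^3\qquad(z\to\infty). \tag{2.2}$$

In this notation, the theorem of [16] states that for fixed $\xi$

$$\Big(\frac{k}{4g(s)}\Big)^{1/3}\Big(1-\frac{r(\xi)}{\hat r_n(\xi)}\Big)\to Z\quad\text{in law}. \tag{2.3}$$

To allow every centering and scaling, we measure the error of the Chernoff approximation by

$$d_n(\xi)=\inf_{a>0,\ b}\ \sup_z\big|P[1/\hat r_n(\xi)\le b+az]-P[Z\le z]\big|.$$

LEMMA 2.1. *Let $B=\liminf_{u\to\infty}|\ell(u)|/\log u$.*

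(i) *If $F$ is IFR and $x_F=\infty$, then $B\le1$.*

(ii) *If $B<\infty$ and $C>0$, there are infinitely many $n$ such that*

$$k^{1/2}|\ell(s+1)-\ell(s-1)|\le55(2B+1)C^{1/2}$$

*for all $\xi$ with $1\le k\le C(\log n)^2$.*

PROOF. If $\ell$ is nondecreasing and $B>1$, then $\int^\infty e^{-\ell}<\infty$, so $x_F<\infty$ by (2.1). This proves (i).

Put $B'=2B+1$. Since $B'/\log4>B$ and $\ell$ is monotone, $|\ell(4J)-\ell(J)|\le B'$ for infinitely many powers $J$ of 4. Take a large such $J$. Let $D_i=|\ell(i+1)-\ell(i)|$, and for integers $2J\le p<3J$ let

$$v_p=\sum_{i=p-1}^{4J-1}e^{-(i-p)/2}D_i .$$

We have $\sum_pv_p\le B'e^{1/2}/(1-e^{-1/2})\le5B'$. Hence $v_p\le5B'/J$ for some $p$. Choose $n$ with

$$p\le\log\frac{n}{C(\log n)^2}<p+1.$$

Then $\log n=p+O(\log J)\le4J-2$.

Suppose $1\le k\le C(\log n)^2$, so that $p\le s\le4J-2$. With $i=\lfloor s\rfloor$,

$$|\ell(s+1)-\ell(s-1)|\le D_{i-1}+D_i+D_{i+1}\le5B'J^{-1}e^{(s+1-p)/2}.$$

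Also $k=ne^{-s}\le16CJ^2e^{p+1-s}$. These two bounds give (ii), since $20e<55$.

**3. The MLE and a switching relation.** Let $X_1<\dots<X_n$ be the order statistics and $X_0=0$. Let $N(x)$ be the number of observations not exceeding $x$, and $Y(x)$ the number not less than $x$. The total time on test is $T(x)=\int_0^xY(v)\,dv$.

For $X_i<\xi<X_{i+1}$ with $1\le i<n$, the MLE is given by (see [15])

$$\frac1{\hat r_n(\xi)}=\max_{i<v\le n}\ \min_{1\le u\le i}\frac{T(X_v)-T(X_u)}{v-u}\qquad\text{(IFR)},$$

$$\frac1{\hat r_n(\xi)}=\min_{i<v\le n}\ \max_{0\le u\le i}\frac{T(X_v)-T(X_u)}{v-u}\qquad\text{(DFR)}.$$

Beyond $X_n$, the IFR estimator is $\infty$, and we take the DFR estimator to be 0. In either case $1/\hat r_n(\xi)$ is constant on the event $X_n<\xi$. Therefore

$$d_n(\xi)\ge\tfrac12(1-k/n)^n. \tag{3.1}$$

The next lemma is a form of the switching relation of Groeneboom [7].

LEMMA 3.1. *Let $b>0$ and $U=\varsigma(bN-T)$. If $X_i<\xi<X_{i+1}$ with $1\le i<n$, then*

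$$\varsigma\big(1/\hat r_n(\xi)-b\big)\ge0\iff\inf_{x\ge\xi}U(x)\le\inf_{x\le\xi}U(x).$$

PROOF. In the IFR case, the left side says that $\min_{v>i}U(X_v-)\le\min_{1\le u\le i}U(X_u-)$. The process $U$ decreases between observations and jumps upward. So the first minimum equals $\inf_{x\ge\xi}U$, which is at most $U(\xi)$. The smaller of $U(\xi)$ and the second minimum equals $\inf_{x\le\xi}U$. The equivalence follows.

In the DFR case, the left side says that $\min_{v>i}U(X_v)\le\min_{0\le u\le i}U(X_u)$. Now $U$ increases between observations and jumps downward. The second minimum equals $\inf_{x\le\xi}U$, which is less than $U(\xi)$. The smaller of $U(\xi)$ and the first minimum equals $\inf_{x\ge\xi}U$. The equivalence follows again.

**4. Reduction to a local stochastic process.** In this section both $F$ and $\xi$ may vary with $n$. In Lemmas 4.1 to 4.3, $h=h_n\in(0,1]$ is a sequence such that

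$$kh\to\infty,\qquad(n/k-1)/h\to\infty. \tag{4.1}$$

These conditions imply $P[X_1<\xi<X_n]\to1$. Put $\sigma=(kh)^{-1/2}$, and define $x(t)$ by

$$S(x(t))=S(\xi)(1-ht),\qquad t\in I_n=[-(n/k-1)/h,\ 1/h].$$

The counting process $N$ has compensator $\Lambda(x)=\int_0^xY\,dR$. Let $M=N-\Lambda$, and define

$$W_n(t)=\varsigma\sigma[M(x(t))-M(\xi)],\qquad A_n(t)=\sigma^2[\Lambda(x(t))-\Lambda(\xi)],$$

$$\theta_n(t)=\frac\varsigma\sigma\Big(1-\frac{r(\xi)}{r(x(t))}\Big),\qquad e_n=\frac\varsigma\sigma\Big(1-\frac{r(\xi)}{\hat r_n(\xi)}\Big).$$

The function $\theta_n$ is nondecreasing and vanishes at 0. In terms of $\ell$,

$$\theta_n(t)=\varsigma\sigma^{-1}\big[1-\exp\{\ell(s)-\ell(s-\log(1-ht))\}\big]. \tag{4.2}$$

Fix $y$, and take $n$ so large that $c_n=1-\varsigma\sigma y$ lies in $(0,2]$. We apply Lemma 3.1 with $b=c_n/r(\xi)$. Since $dT=d\Lambda/r$, the process $\sigma r(\xi)[U(x(t))-U(\xi)]$ equals

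$$V_n(t)=c_nW_n(t)+\int_0^t(\theta_n-y)\,dA_n .$$

Hence, outside an event of probability tending to zero,

$$e_n\le y\iff\inf_{t\ge0}V_n(t)\le\inf_{t\le0}V_n(t). \tag{4.3}$$

LEMMA 4.1. *Let $I$ be a compact interval that contains 0 and lies in $I_n$ for all large $n$.*

(i) $\int_I|A_n'(t)-1|\,dt\to0$ *in probability.*

(ii) *$W_n$ converges in law to $W$ in the uniform topology on $I$.*

(iii) *For each $\delta>0$, $H_n(\delta)=\sup_{t\in I_n}\{|W_n(t)|-\delta|A_n(t)|\}$ is bounded in probability.*

PROOF. We have $A_n'(t)=Y(x(t))/\{k(1-ht)\}$. This has mean 1 and variance at most $1/\{k(1-ht)\}$. So the integral in (i) has expectation $O(k^{-1/2})$.

The increments of $W_n$ form a martingale with predictable variation $A_n$ and jumps of size $\sigma\to0$. Thus (ii) follows from (i) and Rebolledo's theorem [1, Theorem II.5.1].

For (iii), note that $Y(x+)/\{nS(x)\}$ is a martingale in $x$, with mean 1 and variance at most $1/k$ at $\xi$. By Kolmogorov's inequality, the event $E$ that $|A_n(t)|\ge|t|/2$ for all $t\le0$ in $I_n$ has probability at least $1-4/k$.

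Stopping $W_n$ when $A_n$ passes the level $a$ gives

$$P\big[\sup\{|W_n(t)|:t\ge0,\ A_n(t)\le a\}>z\big]\le a/z^2.$$

Kolmogorov's inequality, applied forward from the left end of $[-2a,0]\cap I_n$, bounds the corresponding probability on that interval by $8a/z^2$. Therefore

$$P\big[E,\ \sup\{|W_n(t)|:|A_n(t)|\le a\}>z\big]\le9a/z^2.$$

Split the values of $|A_n|$ at the levels $2^jz/\delta$, $j\ge0$, and sum. This gives $P[H_n(\delta)>z]\le45/(\delta z)+4/k$.

LEMMA 4.2. *If $\theta_n(\frac12)$ and $\theta_n(-\frac12)$ are bounded, then $e_n$ is tight.*

PROOF. Let $|\theta_n(\pm\frac12)|\le K$ and $y\ge K+1$. For $t\le0$,

$$V_n(t)\ge-2|W_n(t)|+|A_n(t)|\ge-2H_n(\tfrac12).$$

Also $V_n(\frac12)\le2|W_n(\frac12)|-(y-K)A_n(\frac12)$. By (4.3) and Lemma 4.1, $\limsup_nP[e_n>y]\to0$ as $y\to\infty$. For the lower tail, interchange the two half-lines.

LEMMA 4.3. *Suppose that either $h=1$, in which case put $\tau=1$, or $h\to0$, in which case put $\tau=\infty$. Let $\theta_n$ converge pointwise on $(-\infty,\tau)$ to a finite continuous function $\theta$. Let $y>\theta(-\infty)$, and if $\tau=\infty$ let also $y<\theta(\infty)$. Then*

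$$P[e_n\le y]\to P\Big[\inf_{0\le t<\tau}V(t)\le\inf_{t\le0}V(t)\Big],\qquad V(t)=W(t)+\int_0^t\theta(v)\,dv-yt.$$

PROOF. By monotonicity, $\theta_n\to\theta$ uniformly on compact subsets of $(-\infty,\tau)$. By Lemma 4.1, $V_n\to V$ in law on such sets. It remains to control the two ends.

Choose $\delta>0$ and $K_0$ such that $y-\theta_n\ge\delta$ on $t\le-K_0$ for large $n$. For $t\le-K\le-K_0$,

$$V_n(t)\ge\tfrac12\delta|A_n(-K)|-2H_n(\delta/4)-(\delta+|y|)|A_n(-K_0)|.$$

The right side is positive with probability tending to 1 as $n\to\infty$ and then $K\to\infty$. Since $V_n(0)=0$, such $t$ do not affect the infimum. The same argument applies on the right when $\tau=\infty$.

When $\tau=1$, we use $\theta_n\ge0$ to obtain, for $1-\varepsilon\le t\le1$,

$$V_n(t)-V_n(1-\varepsilon)\ge-2|W_n(t)-W_n(1-\varepsilon)|-|y|\,[A_n(1)-A_n(1-\varepsilon)].$$

By Lemma 4.1, the right side tends to zero in probability, uniformly in $t$, as $n\to\infty$ and then $\varepsilon\to0$. Hence the two infima in (4.3) converge jointly to those of $V$.

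The limiting infima are independent. The left one is almost surely negative, so it equals $\inf_{t\le-\varepsilon}V(t)$ for some rational $\varepsilon>0$. For fixed $\varepsilon$, that variable is the sum of the Gaussian variable $V(-\varepsilon)$ and an independent one, and so has no atoms. Ties therefore have probability zero, and the lemma follows from (4.3).

The last lemma of this section needs no smoothness. It shows that when $r$ is nearly constant around $\xi$, the error has a tail too heavy for Chernoff's law.

LEMMA 4.4. *For each $K$ there are $\delta>0$ and $s_0$ such that $d_n(\xi)\ge\delta$ for all $F$, $n$ and $\xi$ satisfying $s\ge s_0$ and*

$$k^{1/2}|\ell(s+1)-\ell(s-1)|\le K. \tag{4.4}$$

PROOF. Otherwise there is a sequence of triples $(F,n,\xi)$ satisfying (4.4) with $s\to\infty$ and $d_n(\xi)\to0$. By (3.1), $k\to\infty$. Take $h=1$, so that (4.1) holds. By (4.2) and (4.4), $|\theta_n(\pm\frac12)|\le K+1$ eventually. Thus $e_n$ is tight.

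Since $d_n(\xi)\to0$ and $e_n$ is an affine function of $1/\hat r_n(\xi)$, we can write $e_n=\alpha_nZ_n+\beta_n$ with $Z_n\to Z$ in law. Tightness makes $\alpha_n$ and $\beta_n$ bounded. Along a subsequence, therefore, $e_n\to\alpha Z+\beta$ in law.

On the other hand, $I_n$ ends at $t=1$. For $y>0$,

$$\inf_{t\ge0}V_n(t)\ge-2\sup_{[0,1]}|W_n|-yA_n(1),$$

$$V_n(-\tfrac12)\le c_nW_n(-\tfrac12)+(y+K+1)|A_n(-\tfrac12)|.$$

By (4.3) and Lemma 4.1,

$$\liminf P[e_n>y]\ge P\Big[\sup_{[0,1]}|W|<1\Big]\,P\big[W(-\tfrac12)<-2-\tfrac12(3y+K+1)\big].$$

The right side exceeds $e^{-3y^2}$ for all large $y$. By (2.2), this is impossible for $\alpha Z+\beta$, whether or not $\alpha=0$.

**5. Asymptotic distribution of the MLE in the tail for IFR.** In this section $F$ is fixed and satisfies the following condition.

(A) The rate $r$ is continuously differentiable on $(0,x_F)$, with $r'\neq0$. On each half-line $[u_0,\infty)$ with $u_0>0$, the function $g$ is bounded and $\log g$ is uniformly continuous.

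We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

THEOREM 5.1. *Let $F$ be IFR and satisfy* (A). *Let $\xi=\xi_n$ satisfy $\liminf F(\xi_n)>0$.*

(i) *If $\lambda_n\to\infty$, then* (2.3) *holds. Moreover, $d_n(\xi_n)\to0$ if and only if $\lambda_n\to\infty$.*

(ii) *Suppose that $k\to\infty$ and $\lambda_n\to\lambda\in(0,\infty)$. Suppose also that, for some $\rho\ge0$, $g(u+v)/g(u)\to e^{-\rho v}$ as $u\to\infty$, for every $v$. Then $k^{1/2}(1-r(\xi)/\hat r_n(\xi))$ converges in law to the left slope at 0 of the greatest convex minorant on $(-\infty,1)$ of*

$$W(t)+\lambda\int_0^t\frac{1-(1-v)^\rho}{\rho}\,dv .$$

*For $\rho=0$ the integrand is read as $-\log(1-v)$.*

(iii) *If $k\to\infty$ and $\lambda_n\to0$, then $k^{1/2}(1-r(\xi)/\hat r_n(\xi))$ converges in law to the distribution with density*

$$4[\varphi(y)-y(1-\Phi(y))],\qquad y>0. \tag{5.1}$$

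PROOF. (i) Let $\lambda_n\to\infty$ and take $h=(2/\lambda_n)^{2/3}$. Since $g$ is bounded, $k\to\infty$ and $\sigma=(g(s)/2k)^{1/3}\to0$. So (4.1) holds. By (A) and (4.2),

$$\theta_n(t)=\sigma^{-1}g(s)ht\,(1+o(1))\to2t.$$

The minimizer of $W(t)+t^2-yt$ is distributed as $Z+y/2$. Lemma 4.3 therefore gives $e_n\to2Z$ in law, which is (2.3). As $Z$ is symmetric and has a continuous law, $d_n(\xi_n)\to0$.

Conversely, let $\lambda_n$ be bounded along a subsequence. Then $s\to\infty$ along it, because $g$ is positive and continuous. By (A), the ratio $g(s+v)/g(s)$ is bounded for $v$ in bounded sets. So (4.4) holds for some $K$, and Lemma 4.4 keeps $d_n(\xi_n)$ away from zero.

(ii) Again $s\to\infty$. Take $h=1$. By (4.2) and bounded convergence,

$$\theta_n(t)\to\lambda\int_0^{-\log(1-t)}e^{-\rho v}\,dv=\lambda\frac{1-(1-t)^\rho}\rho .$$

This tends to $-\infty$ as $t\to-\infty$, so Lemma 4.3 applies to every $y$. The limiting event in that lemma contains the event that the slope is less than $y$. It is contained in the event that the slope is at most $y$. This proves (ii).

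(iii) Take $h=1$. Now $\theta_n\to0$, and Lemma 4.3 applies for $y>0$. The variable $-\inf_{t\le0}V$ is exponential with rate $2y$. The variable $D=-\inf_{[0,1]}V$ satisfies

$$P[D\le z]=\Phi(z-y)-e^{2yz}\Phi(-z-y).$$

Hence

$$P[e_n>y]\to Ee^{-2yD}=2[(1+y^2)(1-\Phi(y))-y\varphi(y)].$$

The right side tends to 1 as $y\downarrow0$, and its derivative is the negative of (5.1). This proves (iii).

The law (5.1) is that of the slope at time 1 of the concave majorant of Brownian motion, which was studied by Groeneboom [6].

REMARK. Direct calculation gives the following cases of (i), all of which satisfy (A).

| Distribution | $g(s)$ as $s\to\infty$ | $d_n(\xi_n)\to0$ if and only if |
|---|---|---|
| Weibull, shape $\beta>1$ | $(1-1/\beta)/s$ | $k/(\log n)^2\to\infty$ |
| Gompertz | $\sim1/s$ | $k/(\log n)^2\to\infty$ |
| half-normal | $\sim1/(2s)$ | $k/(\log n)^2\to\infty$ |
| gamma, shape $\alpha>1$ | $\sim(\alpha-1)/s^2$ | $k/(\log n)^4\to\infty$ |
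| half-logistic | $\sim e^{-s}/2$ | $k/n^{2/3}\to\infty$ |
| uniform | $1$ | $k\to\infty$ |

For the Weibull law of shape 2 and $n=10^4$, we have $\lambda_n\approx1$ at $k=90$.

In case (iii), the MLE exceeds $r(\xi)$ with probability tending to one. Its error is of larger order than the scale $(g/k)^{1/3}=\lambda_n^{1/3}k^{-1/2}$ in (2.3). Confidence intervals based on (2.3) then have coverage tending to zero, even if $g(s)$ is known.

**6. The barrier for IFR.** In the table, only the law with bounded support passes below $(\log n)^2$ survivors. We now show that unbounded support always forces this restriction.

THEOREM 6.1. *For each $C>0$ there is a $\delta(C)>0$ with the following property. If $F$ is any IFR distribution with support $[0,\infty)$, then for infinitely many $n$,*

$$d_n(\xi)\ge\delta(C)\quad\text{for every }\xi\text{ with }\ n(1-F(\xi))\le C(\log n)^2 .$$

PROOF. By Lemma 2.1, there are infinitely many $n$ for which (4.4) holds, with $K=165\,C^{1/2}$, at all $\xi$ with $1\le k\le C(\log n)^2$. At these points $s\ge\log\{n/(C(\log n)^2)\}$, which tends to infinity. So Lemma 4.4 applies. If $k<1$ and $n\ge2$, then $d_n(\xi)\ge\frac18$ by (3.1).

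REMARK. The words "infinitely many" cannot be replaced by "all large". Let $\ell(0)=0$, and let $\ell'$ equal 1 on intervals $[a_i,a_i+2]$ and 0 elsewhere, where $a_{i+1}\ge a_i+2+e^{2i}$. Then $x_F=\infty$ by (2.1). At $s=a_i+1$, the proof of (2.3) in Theorem 5.1 applies whenever $k\to\infty$, however slowly.

The next theorem gives the exact condition on the depth. For $k_n\sim(\log n)^a$, it holds if and only if $a>2$.

THEOREM 6.2. *Let $k_n$ be nondecreasing, with $1\le k_n\le n^{1/2}$ and $k_n\to\infty$. Put $\kappa(u)=k_{\lceil e^u\rceil}^{-1/2}$. There exists an IFR distribution $F$ with support $[0,\infty)$ such that*

$$\sup\{d_n(\xi):k_n\le n(1-F(\xi))\le n/2\}\to0 \tag{6.1}$$

*if and only if*

$$\liminf_{u\to\infty}\frac1{\log u}\int_0^u\kappa(v)\,dv=0. \tag{6.2}$$

PROOF. Assume (6.1). For an integer $j\ge1$, take $\xi=R^{-1}(j)$, and let $n$ be the least positive integer with $ne^{-j}\ge k_n$. Then $e^j\le n\le\lceil e^{2j}\rceil$. By minimality,

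$$k=ne^{-j}\le k_n+1\le2\kappa(2j)^{-2}.$$

By (6.1), $d_n(\xi)\to0$ as $j\to\infty$. Lemma 4.4 then gives

$$[\ell(j+1)-\ell(j-1)]/\kappa(2j)\to\infty .$$

Since $\kappa$ is nonincreasing, $\kappa(2j)\ge\frac12\int_{2j}^{2j+2}\kappa$. Summing over $j$, we obtain for every $K$

$$4\ell(u)\ge K\int_0^u\kappa(v)\,dv-O(1)\qquad(u\to\infty).$$

By Lemma 2.1(i), the lower limit in (6.2) is at most $4/K$. Hence it is zero.

Conversely, assume (6.2). Define

$$\tilde\kappa(u)=e^{-u}\kappa(0)+\int_0^ue^{v-u}\kappa(v)\,dv.$$

Then $\kappa\le\tilde\kappa\to0$, and $\tilde\kappa'=\kappa-\tilde\kappa$ almost everywhere. So $\log\tilde\kappa$ is Lipschitz and $\int_0^u\tilde\kappa\le1+\int_0^u\kappa$. By (6.2), there are points $u_i>1$ with $u_{i+1}\ge2u_i$ and

$$\varepsilon_i=(\log u_i)^{-1}\int_0^{u_i}\tilde\kappa\to0.$$

Choose a positive nondecreasing function $\omega\to\infty$ with $\log\omega$ Lipschitz. Let it grow so slowly that $\omega\tilde\kappa$ is bounded and $\omega(u_i)\varepsilon_i\le1$ for large $i$. Put $\ell(u)=\int_0^u\omega\tilde\kappa$, and define $F$ by (2.1). This $F$ is IFR and satisfies (A), with $g=\omega\tilde\kappa$.

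For large $i$ we have $\ell(u_i)\le\log u_i$. Each interval $[u_i/2,u_i]$ then contributes at least $\frac12$ to $\int e^{-\ell}$, and so $x_F=\infty$.

If $k\ge k_n$, then $n\ge\lceil e^s\rceil$. Hence $k^{1/2}\ge1/\kappa(s)$ and $\lambda_n\ge\omega(s)$. If $s$ stays bounded, $\lambda_n$ is of order $n^{1/2}$. Thus $\lambda_n\to\infty$ along every sequence $\xi_n$ in the range of (6.1), and Theorem 5.1(i) completes the proof.

**7. Minimax bounds in the tail for IFR.** Fix $L>0$. Consider the IFR distributions for which $r/R^L$ is nonincreasing, that is,

$$0\le\ell(u')-\ell(u)\le L\log(u'/u)\qquad(0<u<u'). \tag{7.1}$$

For $L\ge1$, this class contains all Gompertz laws and all IFR Weibull laws.

Given $\xi_n>0$ and $1\le k_n=o(n)$, let $\mathscr F_n$ consist of the members of the class with $k_n/2\le nS(\xi_n)\le2k_n$. In this section we put

$$s_n=\log(n/k_n),\qquad g_n=L/s_n,\qquad\lambda_n=g_nk_n^{1/2}.$$

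Thus $\lambda_n\to0$ if and only if $k_n=o((\log n)^2)$. With the infimum taken over all estimators $\tilde\ell$, define

$$\mathscr R_n(\varepsilon)=\inf_{\tilde\ell}\ \sup_{F\in\mathscr F_n}P_F\big[|\tilde\ell-\log r(\xi_n)|>\varepsilon\big].$$

Our lower bounds use two alternatives that differ only in the tail, as in Hall and Welsh [9]. The estimator used in part (ii) is a shifted mean excess statistic, of the kind introduced by Hill [10].

THEOREM 7.1. (i) *Suppose that $\liminf\lambda_n>0$, and let $\varepsilon_n=(g_n/k_n)^{1/3}$. Then $\log(\hat r_n(\xi_n)/r(\xi_n))=O_p(\varepsilon_n)$ uniformly over $\mathscr F_n$. Moreover, $\liminf\mathscr R_n(c\varepsilon_n)>0$ for some $c>0$.*

(ii) *Suppose that $\lambda_n\to0$, and let $\varepsilon_n=g_n\log(1/\lambda_n)$. For every $\eta\in(0,1)$,*

$$\mathscr R_n((1+\eta)\varepsilon_n)\to0,\qquad\liminf\mathscr R_n((1-\eta)\varepsilon_n)\ge\tfrac12 .$$

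*For no sequence $F_n\in\mathscr F_n$ is $\log(\hat r_n(\xi_n)/r(\xi_n))=o_p(k_n^{-1/2})$, although $k_n^{-1/2}/\varepsilon_n\to\infty$.*

PROOF. *The MLE.* Take any $F_n\in\mathscr F_n$. In case (i), let $h=\min(1,\lambda_n^{-2/3})$. Then (4.1) holds and $\sigma$ is of exact order $\varepsilon_n$. By (7.1) and (4.2),

$$\theta_n(\pm\tfrac12)=O(g_nh/\sigma)=O(\lambda_nh^{3/2})=O(1).$$

Lemma 4.2 gives the upper bound. It is uniform because $F_n$ was arbitrary.

In case (ii), pass to a subsequence along which $k_n$ either tends to infinity or is bounded. In the first event take $h=1$. Then $\theta_n\to0$, and $e_n$ has the limit law (5.1) by the proof of Theorem 5.1(iii). In the second event, $\hat r_n(\xi_n)=\infty$ with probability bounded away from zero. Finally, $k_n^{-1/2}/\varepsilon_n=1/\{\lambda_n\log(1/\lambda_n)\}\to\infty$.

*The lower bounds.* By a change of scale we may take $\xi_n=s_n$. Suppose $F$ and $G$ have failure rates $r$ and $re^z$, with $|z|\le1$. If $X$ has distribution $F$, their Kullback–Leibler divergence satisfies

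$$\mathrm{KL}(F,G)=E[e^{z(X)}-1-z(X)]\le E\,z^2(X). \tag{7.2}$$

Let $g^*=L/(s_n+2)$, and let $G_a$ have failure rate

$$r_a(x)=\exp\{g^*\min((x-a)_+,w)\}.$$

We shall have $w=O(\log s_n)$ and $0<a<a+w\le s_n+1$. The cumulative hazard then satisfies $R_a(x)=x+o(1)$ uniformly for $x\le s_n+1$. In particular, $(\log r_a)'=g^*\le Lr_a/R_a$ on $(a,a+w)$. So $G_a\in\mathscr F_n$ for large $n$.

In case (i), take $w=c\lambda_n^{-2/3}$, with $c$ so small that $w\le1$. Compare $F=G_{s_n}$ with $G=G_{s_n-w}$. Here $0\le z\le g^*w$, and $z$ vanishes outside $[s_n-w,s_n+w]$. For large $n$, this interval has $F$-probability at most $9wk_n/n$. By (7.2),

$$n\,\mathrm{KL}(F,G)\le9\lambda_n^2w^3=9c^3.$$

The two values of $\log r(\xi_n)$ differ by $g^*w\sim c\varepsilon_n$. For small $c$, Pinsker's inequality and the two-point bound give $\liminf\mathscr R_n(c\varepsilon_n/3)\ge\frac14$.

In case (ii), take $w=(2-\eta)\log(1/\lambda_n)$. This is $O(\log s_n)$ because $k_n\ge1$. Compare the standard exponential law $F$, which belongs to $\mathscr F_n$, with $G=G_{s_n-w}$. By (7.2),

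$$n\,\mathrm{KL}(F,G)\le2ne^{-(s_n-w)}g_n^2=2\lambda_n^\eta\to0.$$

The two values of $\log r(\xi_n)$ differ by $g^*w\sim(2-\eta)\varepsilon_n$, which exceeds $2(1-\eta)\varepsilon_n$ for large $n$. This proves the lower bound in (ii).

*The upper bound in* (ii). Let $j=\lceil g_n^{-2}\rceil$, and define

$$m=\frac1j\sum_{i=1}^j(X_{n-j+i}-X_{n-j}),\qquad\tilde\ell=-\log m+\varepsilon_n .$$

The law of $u=R(X_{n-j})$ does not depend on $F$, and

$$u=\log(n/j)+o_p(1)=s_n-2\log(1/\lambda_n)+o_p(1).$$

In particular $u/s_n\to1$ in probability. Given $u$, the values $R(X_{n-j+i})-u$ are the order statistics of independent standard exponential variables $E_1,\dots,E_j$. By (7.1), $1-Lv/u\le e^{\ell(u)-\ell(u+v)}\le1$ for $v\ge0$. So (2.1) yields

$$\frac1j\sum_{i=1}^j\Big(E_i-\frac{LE_i^2}{2u}\Big)\le me^{\ell(u)}\le\frac1j\sum_{i=1}^jE_i .$$

Hence $-\log m=\ell(u)+O_p(g_n)$, uniformly over $\mathscr F_n$.

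Also $R(\xi_n)-u=2\log(1/\lambda_n)+O_p(1)$. By (7.1), with probability tending to one,

$$0\le\log r(\xi_n)-\ell(u)\le(2+o_p(1))\varepsilon_n.$$

Since $g_n=o(\varepsilon_n)$, it follows that $|\tilde\ell-\log r(\xi_n)|\le(1+o_p(1))\varepsilon_n$ uniformly over $\mathscr F_n$. This completes the proof.

REMARK. For $k_n=1$, the minimax error is asymptotic to $L\log\log n/\log n$, while the MLE is not consistent.

This gain depends on the upper bound in (7.1). Given any IFR distribution and any $\xi$ with $k\ge1$, multiply $r$ by $1+\frac12k^{-1/2}$ from an age $\xi'<\xi$ onward, where $nS(\xi')\le2k$. The new law is IFR, and (7.2) gives $n\,\mathrm{KL}\le\frac12$. So under monotonicity alone, no estimator improves on the relative error $k^{-1/2}$ at both laws.

**8. Results for DFR.** Lemma 2.1(ii) and the lemmas of Sections 3 and 4 were proved for both signs of $\varsigma$. The limits of (4.2) computed in Section 5 do not depend on that sign. The proofs of Theorems 5.1 and 6.1 therefore give the following.

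THEOREM 8.1. *Let $F$ be DFR.*

(i) *Under* (A), *Theorem 5.1 holds with $r(\xi)/\hat r_n(\xi)-1$ in place of $1-r(\xi)/\hat r_n(\xi)$.*

(ii) *If $B=\liminf_{x\to\infty}|\log r(x)|/\log R(x)$ is finite, the conclusion of Theorem 6.1 holds, with $\delta$ depending only on $B$ and $C$.*

Part (ii) covers the Weibull laws of shape less than one. Some condition of this kind is needed. For the Pareto law $S(x)=(1+x)^{-\alpha}$ we have $g\equiv1/\alpha$, and by part (i) the Chernoff limit holds in the tail as soon as $k\to\infty$.
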